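\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\E}{\mathbb{E}}
\def\epsilon{\varepsilon}

\title{Chi-square laws for calibration errors\\
whose bins are chosen after seeing the data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Rain should follow about 30\% of the forecasts that give it a 30\% chance.
The usual check of such calibration groups the predicted probabilities into
bins and adds up the absolute discrepancies between predictions and outcomes.
An analyst who may move the bins can inflate this ``empirical calibration
error,'' which is a principal argument for replacing bins with cumulative
statistics. This paper determines the effect of that freedom exactly,
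in the limit of large samples.

Let $V_m$ be the largest empirical calibration error attainable with $m$ bins
(intervals, weighted by their numbers of observations), in units of the
standard deviation of the overall discrepancy. For independent, perfectly
calibrated outcomes whose total variance tends to infinity, the statistic
$V_m-(m-1)(V_{m+2}-V_m)/2$ converges in law to the chi distribution with $m$
degrees of freedom. This is also the limit of the square root of Pearson's
statistic for $m$ bins fixed in advance. For Brownian motion the identity is
exact, and the squared statistics have independent increments as $m$ advances
in steps of two. The identity yields the limiting law of $V_m$ for every $m$,
and hence asymptotic P-values that are valid however the bins are placed.
It also yields a single P-value that requires no choice of $m$.
In the Gaussian limit that describes local alternatives, this P-value detects
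any $k$-bin calibration error exceeding a constant times
$(k\log\log k)^{1/4}$, $k\ge3$, with knowledge of neither $k$ nor the bins.
No test in that limit attains a smaller order, and the cumulative statistics
of Kolmogorov--Smirnov and Kuiper can require an error of order $k$.
\end{abstract}

\section{Introduction}

Suppose that a forecaster announces probabilities for 10,000 independent
events, and that every one of these probabilities is correct. An auditor sorts
the events by their probabilities, divides them into ten bins, and compares the
number of successes in each bin with the number predicted. If the bins were
fixed beforehand, then Pearson's statistic is approximately chi-square with ten
degrees of freedom. If the auditor slides the nine boundaries until the
discrepancies look as bad as possible, then Pearson's theory no longer applies.

More generally, consider predicted probabilities $0<S_1<\dots<S_n<1$, called
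scores, and independent Bernoulli responses $R_1,\dots,R_n$. The null hypothesis
of perfect calibration is that $\E R_j=S_j$ for every $j$. The empirical
calibration error (ECE) of a binning is the absolute difference between the mean
response and the mean score in a bin, averaged over the bins.
Arrieta-Ibarra, Gujral, Tannen, Tygert, and Xu~\cite{source} object that the ECE
depends heavily on the bins, that their choice invites manipulation, and that
narrow bins leave a floor of noise. They recommend instead the maximum absolute
value and the range of the cumulative sums of $R_j-S_j$. These empirical
cumulative calibration errors (ECCEs) require no choices and have known limiting
distributions~\cite{tygert}; they also carry guarantees for
decisions~\cite{rossellini}.

Two questions remain. Can the freedom to choose bins be accounted for exactly,
so that there is no need to forbid it? And can a test with the convenience of
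the ECCEs retain the resolving power of well-chosen bins?
We answer both affirmatively, for large samples.

Let the auditor do the worst, and write $V_m$ for the largest ECE over all
binnings with $m$ bins, suitably normalized. Two more boundaries raise this
maximum by $(V_{m+2}-V_m)/2$ apiece. Charge the same price for each of the $m-1$
boundaries already in use:
\begin{equation}
\label{X}
X_m=V_m-\frac{m-1}{2}\,(V_{m+2}-V_m).
\end{equation}
The main result, Theorem~\ref{main}, is that \emph{$X_m^2$ is exactly chi-square
with $m$ degrees of freedom} in the Brownian limit of the null hypothesis.
Furthermore, for either parity of $m$, the increments $X_{m+2}^2-X_m^2$ are
independent and chi-square with two degrees of freedom.
Solving~(\ref{X}) for $V_m$ gives the law of the maximal ECE.
The independence gives an exact way to combine all resolutions,
and Theorems~\ref{power} and~\ref{lower} show that the combined test has the
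optimal order of sensitivity against local alternatives.

Special cases of this maximization are classical. For the Brownian bridge, $V_2$
and $V_3$ are twice the statistics of Kolmogorov~\cite{kolmogorov} and
Kuiper~\cite{kuiper}. Komaba, Johno, and Nakamoto~\cite{komaba} propose the
analogous tests of fit with any number of boundaries, and derive asymptotic
P-values for two boundaries. Pitman's theorem~\cite{pitman} implies that a
one-sided version of $V_2$ is chi with three degrees of freedom.
Other statistics maximized over partitions have been treated through tail
approximations~\cite{miller} or permutations~\cite{heller}.
Much is known about the oscillations of Brownian motion that exceed a given
size, including their renewal structure~\cite{neveu,ledoussal} and limit
theorems for their total~\cite{lochowski}.
We know of no earlier statement of the law of~(\ref{X}),
or of the law of $V_m$ for general $m$.

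The proof uses a known rule, which repeatedly absorbs the smallest oscillation
into its neighbors. This rule appears in algorithms for
segmentation~\cite{csuros} and in the renormalization of random
potentials~\cite{ledoussal}; its compatibility with exponential distributions
is central to~\cite{neveu,ledoussal}. Our step is to follow the rule one merger
at a time and to track the total excess over the smallest oscillation.
The nested chi variables that result resemble the lengths in Aldous's
construction of the continuum random tree~\cite{aldous}.

As for power, the order $k^{1/4}$ for a known number $k$ of unknown intervals
was obtained for tests of fit by Diakonikolas, Kane, and Nikishkin~\cite{dkn}.
An iterated logarithm as the price of adaptation goes back to
Spokoiny~\cite{spokoiny}. For calibration, Lee, Huang, Hassani, and
Dobriban~\cite{lee} combine debiased errors on regular grids, under smoothness
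assumptions, and Chatterjee and Barber~\cite{chatterjee} replace bins with ranks.
What is new in Theorem~\ref{power} is that the ordinary ECE, maximized over its
bins, attains the optimal order while having an exactly known null law.

Section~\ref{methods} states and proves the results.
Section~\ref{results} works through examples and notes the limitations,
and Section~\ref{conclusion} concludes.

\section{Methods}
\label{methods}

This section proceeds in five steps. Subsection~\ref{defs} fixes the notation.
Subsection~\ref{optimal} shows that a rule for merging adjacent bins computes
every $V_m$ and $X_m$. Subsection~\ref{perfect} shows that the rule preserves the
uniform distribution on a simplex, and deduces the null laws.
Subsection~\ref{imperfect} studies power, using a Brownian motion reflected
between two barriers. Subsection~\ref{consequences} collects the implications
for practice.

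\subsection{Definitions}
\label{defs}

As in~\cite{source}, the cumulative differences are
$C_k=n^{-1}\sum_{j=1}^k(R_j-S_j)$, with $C_0=0$. Put
\[
v=\sum_{j=1}^nS_j(1-S_j),\qquad \sigma_n=\frac{\sqrt v}{n},\qquad
t_k=\frac1v\sum_{j=1}^kS_j(1-S_j).
\]
The scores may change with $n$; limits of large samples always assume
$v\to\infty$. A binning with $m$ bins, some possibly empty, is a choice of
indices $0=k_0\le k_1\le\dots\le k_m=n$. Its empirical calibration error is
\[
\mathrm{ECE}=\sum_{i=1}^m|C_{k_i}-C_{k_{i-1}}|.
\]
This common version weights a bin by its share of the observations.
The version in~\cite{source} weights a bin by its width, which is essentially
the same when the scores are equispaced.

For a continuous function $y$ on $[0,1]$, define
\[
V_m(y)=\max_{0=u_0\le u_1\le\dots\le u_m=1}\ \sum_{i=1}^m|y(u_i)-y(u_{i-1})|,
\]
and define $X_m(y)$ by~(\ref{X}). Let $Y_n$ be the piecewise linear function
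with $Y_n(t_k)=C_k/\sigma_n$. By convexity, the maximum for a piecewise linear
function is attained with every $u_i$ at a node.
Thus $\sigma_nV_m(Y_n)$ is the largest ECE attainable with $m$ bins.

Throughout, $B$ is a standard Brownian motion on $[0,1]$, the norm $\|\cdot\|$
is the supremum norm, and $K$ is an absolute constant that may change from line
to line. Given one sequence $g_1,g_2,\dots$ of independent standard normal
variables, we write
\[
\chi_m=\sqrt{g_1^2+\dots+g_m^2}.
\]

\subsection{Optimal bins}
\label{optimal}

This subsection is deterministic. Its device is to join the two ends of the
interval, so that no bin is special.

Fix a parity for $m$. A \emph{pattern} is a step function
$w:[0,1]\to\{-1,1\}$. The value $V_m(y)$ is the maximum of $\int w\,dy$ over
patterns with at most $m-1$ jumps. Glue $1$ to $0$, forming a circle.
The \emph{cuts} of $w$ are its jumps, together with the glued point if
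$w(1)\ne(-1)^{m-1}w(0)$. The number of cuts always has the parity of $m-1$.
Hence a pattern has at most $m-1$ jumps if and only if it has at most $m-1$ cuts.

Now let $y$ be piecewise linear with no flat piece, and suppose that the pattern
$w_0=\operatorname{sign}(y')$ has $p$ cuts. If $p\ge2$, these divide the circle
into $p$ arcs, the \emph{legs}. The \emph{length} of a leg is the total variation
of $y$ along it. To \emph{merge} a cyclic list $\ell=(\ell_1,\dots,\ell_p)$ with
$p\ge3$, rotate it so that $\ell_2$ is a least entry, and replace it with
\begin{equation}
\label{merge}
\ell'=(\ell_1-\ell_2+\ell_3,\ \ell_4,\ \dots,\ \ell_p).
\end{equation}

The following lemma identifies $X_m$ as a total excess over a shortest leg.

\begin{lemma}
\label{greedy}
Let $m$ have the fixed parity. If $m\ge p+1$, then $V_m(y)$ is the total
variation of $y$. Otherwise, merge the list of lengths until $m+1$ entries
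remain. Call these $\ell_1,\dots,\ell_{m+1}$, and let $c$ be the least. Then
\begin{equation}
\label{excess}
V_{m+2}(y)=\sum_{i=1}^{m+1}\ell_i,\qquad V_m(y)=V_{m+2}(y)-2c,\qquad
X_m(y)=\sum_{i=1}^{m+1}(\ell_i-c).
\end{equation}
\end{lemma}

\begin{proof}
If $m\ge p+1$, then $w_0$ itself is allowed. So suppose that $p\ge2$, and let
$\ell$ be the original list. For $0\le k\le p/2$, let $\mu_k(\ell)$ be the least
sum of $k$ entries of which no two are cyclically adjacent. We claim that
\begin{equation}
\label{independent}
V_{p+1-2k}(y)=\sum_{i=1}^p\ell_i-2\mu_k(\ell).
\end{equation}

Given a pattern $w$, let $A$ be the set where $w\ne w_0$. Then $\int w\,dy$ is
$\sum\ell_i$ less twice the variation of $y$ on $A$. The set of cuts of $w$ is
the symmetric difference of the cuts of $w_0$ and the boundary of $A$ in the
circle. A maximal arc of $A$ therefore lowers the number of cuts by two if both
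its ends are cuts of $w_0$, and does not lower it otherwise.
If $w$ has at most $p-2k$ cuts, then at least $k$ maximal arcs of $A$ are unions
of legs, so $A$ contains $k$ pairwise nonadjacent legs. Conversely, reversing
$w_0$ on $k$ such legs leaves $p-2k$ cuts. This proves~(\ref{independent}).

Next let $p\ge3$ and $k\ge1$, with $\ell_2$ least. Some selection attaining
$\mu_k(\ell)$ contains either entry 2 or both entries 1 and 3.
Indeed, if an optimal selection contains exactly one of entries 1 and 3,
exchange that one for entry 2. If it contains none of the three,
exchange any member for entry 2.
The selections containing entry 2 correspond to the selections of $k-1$
nonadjacent entries of $\ell'$ that omit its first entry. Those containing
entries 1 and 3 correspond to the selections that include it.
In both cases the sum drops by $\ell_2$, so
$\mu_k(\ell)=\ell_2+\mu_{k-1}(\ell')$.

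Since $\sum\ell'_i=\sum\ell_i-2\ell_2$, the right-hand side
of~(\ref{independent}) is unchanged when $(\ell,p,k)$ is replaced by
$(\ell',p-2,k-1)$. Repeat until $m+1$ entries remain, and take $k=0$ and $k=1$.
This gives the first two identities in~(\ref{excess}).
The third follows, since $X_m=V_m-(m-1)c=V_{m+2}-(m+1)c$.
\end{proof}

The next lemma shows that the statistics are stable, and inverts~(\ref{X}).

\begin{lemma}
\label{stable}
For continuous $y$ and $z$, we have $X_m(y)\ge0$ and
\[
|V_m(y)-V_m(z)|\le2m\|y-z\|,\qquad |X_m(y)-X_m(z)|\le6m\|y-z\|.
\]
For $m\ge2$,
\begin{equation}
\label{inverse}
V_m(y)=\sum_{j=m,\,m+2,\,m+4,\,\dots}\frac{2(m-1)}{j^2-1}\,X_j(y).
\end{equation}
\end{lemma}

\begin{proof}
The bound for $V_m$ is the triangle inequality, and it makes
$c=(V_{m+2}-V_m)/2$ continuous. Consider piecewise linear functions with a fixed
set of nodes. Every length produced by merging is a signed sum of the values of
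$y$ at the ends of an arc and, if the arc passes through the glued point,
at $0$ and $1$. By Lemma~\ref{greedy} and continuity, $c(y)$ always equals one of
finitely many linear forms, each of norm at most 4.
Restricting to the segment from $y$ to $z$ gives $|c(y)-c(z)|\le4\|y-z\|$.
The bound for $X_m=V_m-(m-1)c$ follows, and Lemma~\ref{greedy} gives $X_m\ge0$.
Both extend to continuous functions by approximation.

Definition~(\ref{X}) is equivalent to
\[
\frac{V_j}{j-1}-\frac{V_{j+2}}{j+1}=\frac{2X_j}{j^2-1}\qquad(j\ge2).
\]
For any piecewise linear $z$, the value $V_j(y)$ is at most the total variation
of $z$ plus $2j\|y-z\|$. Hence $V_j(y)/j\to0$, and summation
gives~(\ref{inverse}).
\end{proof}

\subsection{Perfectly calibrated responses}
\label{perfect}

This subsection derives the null laws. Its principal result is
Theorem~\ref{main}; Theorem~\ref{finite} and Corollary~\ref{pvalue} carry that
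result over to finite samples.

\subsubsection{A given number of bins}

Call a random vector in $(0,\infty)^p$ \emph{flat} if it has a density that
depends only on the sum of its coordinates. The following lemma shows that
merging preserves this property, once the least entry is subtracted.

\begin{lemma}
\label{flat}
Let $\zeta$ be flat, with $p\ge2$ entries, sum $Z$, and least entry $\delta$.
Put $Z'=Z-p\delta$. Then $Z'/Z$ is independent of $Z$ and has distribution
function $x^{p-1}$ on $[0,1]$.

If $p\ge3$, form $\zeta'$ by subtracting $\delta$ from every entry, merging,
and applying an independent, uniformly random rotation. Then $\zeta'$ has sum
$Z'$, and $\zeta'/Z'$ is uniform on the simplex and independent of $(Z,Z')$.
In particular, $\zeta'$ is flat.
\end{lemma}

\begin{proof}
If $p=2$, then $Z'/Z=|2\zeta_1/Z-1|$ is uniform and independent of $Z$.
Let $p\ge3$, and let the density of $\zeta$ be $h(Z)$.
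After the rotation that makes $\zeta_2$ least, the density is $p\,h(Z)$ on the
region where $\zeta_2$ is least. Make the change of variables
\[
\delta=\zeta_2,\qquad s=\zeta_1-\delta,\qquad
\zeta'_1=\zeta_1+\zeta_3-2\delta,\qquad
\zeta'_i=\zeta_{i+2}-\delta\quad(2\le i\le p-2).
\]
Its Jacobian has absolute value 1. The new variables are all positive and are
otherwise restricted only by $s<\zeta'_1$. Integrating over $s$ shows that
$(\delta,\zeta')$ has density $p\,\zeta'_1\,h(Z'+p\delta)$.
The random rotation replaces the factor $\zeta'_1$ with the average of the
entries, so the density becomes
\[
\frac{p}{p-2}\,Z'\,h(Z'+p\delta).
\]
This depends on $\zeta'$ only through its sum, which proves the claims about
$\zeta'$. The simplex with sum $Z'$ has volume proportional to $(Z')^{p-3}$.
So $(Z',Z)$ has density proportional to $(Z')^{p-2}h(Z)$ on $0<Z'<Z$,
which proves the claim about $Z'/Z$.
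\end{proof}

Iterating the lemma gives the main theorem.

\begin{theorem}
\label{main}
For standard Brownian motion $B$,
\begin{align*}
\bigl(X_1(B),X_3(B),X_5(B),\dots\bigr)&\overset{d}{=}(\chi_1,\chi_3,\chi_5,\dots),\\
\bigl(X_2(B),X_4(B),X_6(B),\dots\bigr)&\overset{d}{=}(\chi_2,\chi_4,\chi_6,\dots).
\end{align*}
Consequently, jointly over all $m\ge2$ of either one parity,
\begin{equation}
\label{law}
V_m(B)\overset{d}{=}\sum_{j=m,\,m+2,\,m+4,\,\dots}\frac{2(m-1)}{j^2-1}\,\chi_j.
\end{equation}
\end{theorem}

\begin{proof}
Fix the parity of $m$, and let $p\ge2$ have the parity of $m-1$.
Take independent standard exponential variables $e_1,\dots,e_p$ and an
independent variable $Z$ distributed as $\chi_{p+1}$. The vector with entries
$\ell_i=Ze_i/(e_1+\dots+e_p)$ is flat, with sum $Z$. Let $y_p$ be the piecewise
linear function that starts at 0 and has increment $(-1)^{i-1}\ell_i$ on
$[(i-1)/p,\,i/p]$. The sign of $y_p'$ has $p-1$ jumps, so the glued point is a
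cut, and the legs have lengths $\ell_1,\dots,\ell_p$.

Subtracting one constant from all entries commutes with~(\ref{merge}), and does
not change the last sum in~(\ref{excess}). By Lemma~\ref{greedy}, the sums
obtained by repeating the operation in Lemma~\ref{flat} are therefore
$X_{p-1}(y_p)$, $X_{p-3}(y_p)$, and so on. Each ratio of successive sums depends
only on the current normalized vector, which is independent of all sums so far.
Hence
\[
Z,\qquad \frac{X_{p-1}(y_p)}{Z},\qquad\frac{X_{p-3}(y_p)}{X_{p-1}(y_p)},\qquad\dots
\]
are independent, and the ratio with numerator $X_m(y_p)$ has distribution
function $x^m$.

The variables $\chi_{p+1}$, $\chi_{p-1}/\chi_{p+1}$, $\chi_{p-3}/\chi_{p-1}$,
\dots\ are also independent. Since $\chi_m^2/\chi_{m+2}^2$ is
$\mathrm{Beta}(m/2,1)$, they have the same distributions as the variables above.
Thus $(X_m(y_p))$ and $(\chi_m)$ have the same joint law, over all $m\le p-1$ of
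the fixed parity.

Finally, $\sqrt p\,Z/(e_1+\dots+e_p)\to1$ in probability, and the partial sums of
$(-1)^{i-1}e_i$ differ by at most 1 from those of $(-1)^{i-1}(e_i-1)$.
The invariance principle gives $y_p\to B$ in distribution in the supremum norm.
Each $X_m$ is continuous by Lemma~\ref{stable}, so the finite-dimensional laws
pass to the limit. Formula~(\ref{inverse}) then gives~(\ref{law}).
\end{proof}

For odd $m$, conditioning on the overall discrepancy costs one degree of freedom,
as it does with fixed bins.

\begin{corollary}
\label{bridge}
For the Brownian bridge $B^\circ$, the sequence
$(X_3(B^\circ),X_5(B^\circ),\dots)$ is distributed as $(\chi_2,\chi_4,\dots)$.
For odd $m\ge3$, formula~(\ref{law}) holds for $B^\circ$ with $\chi_{j-1}$ in
place of $\chi_j$.
\end{corollary}

\begin{proof}
Write $B(t)=B^\circ(t)+tB(1)$, with $B^\circ$ independent of $B(1)$.
Since $X_1(B)=|B(1)|$, conditioning on $|B(1)|<\eta$ corresponds in
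Theorem~\ref{main} to conditioning on $|g_1|<\eta$.
Let $\eta\to0$ and apply Lemma~\ref{stable}.
\end{proof}

The following theorem shows that the approximation by $\chi_m$ is uniform over
the scores, and allows the number of bins to grow almost as fast as $\sqrt v$.

\begin{theorem}
\label{finite}
Assume the null hypothesis and $v\ge2$. Then, for every $m\ge1$,
\[
\sup_x\bigl|\Pr(X_m(Y_n)\le x)-\Pr(\chi_m\le x)\bigr|\le\frac{Km\log v}{\sqrt v}.
\]
For fixed $m\ge2$, the normalized maximal ECE $V_m(Y_n)$ converges in
distribution to the series in~(\ref{law}) as $v\to\infty$.
\end{theorem}

\begin{proof}
We use the following case of Sakhanenko's theorem~\cite{sakhanenko}.
Independent centered variables that are bounded by 1 and have total variance
$v\ge2$ can be coupled with independent centered normal variables of the same
variances so that, with probability at least $1-1/v$, all corresponding partial
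sums differ by at most $K\log v$.

Apply this to $R_j-S_j$, and realize the normal partial sums as $\sqrt v\,B(t_k)$.
We have $t_k-t_{k-1}\le1/v$. By a union bound, with probability at least $1-1/v$
the motion $B$ oscillates by at most $K\sqrt{(\log v)/v}$ on every interval of
length $1/v$. Hence
\begin{equation}
\label{coupling}
\Pr\bigl(\|Y_n-B\|>K(\log v)/\sqrt v\bigr)\le2/v.
\end{equation}
The densities of the $\chi_m$ are bounded uniformly in $m$, so both claims follow
from Lemma~\ref{stable} and Theorem~\ref{main}.
\end{proof}

\subsubsection{All numbers of bins}

Every binning is a binning with an odd number of bins, one of them possibly
empty, so it suffices to combine the odd values of $m$. We do so with Robbins's
method of mixtures~\cite{robbins}. Let $q(x)=-\log\Pr(\chi_1>x)$.
For a continuous function $y$ and $j\ge1$, put
\begin{equation}
\label{mixture}
Q_j=q(X_1)+\frac{X_{2j-1}^2-X_1^2}{2},\qquad
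\Lambda_j=\sum_{i=1}^\infty\frac{(1-2^{-i})^{j-1}\exp(2^{-i}Q_j)}{i(i+1)},\qquad
P_J=\frac1{\sup_{j\le J}\Lambda_j},
\end{equation}
where $J$ may be infinite.

\begin{corollary}
\label{pvalue}
The variable $P_\infty(B)$ is exactly uniform on $[0,1]$.
Let $J_n=\lceil v^{1/4}\rceil$. Under the null hypothesis, $P_{J_n}(Y_n)$
converges in distribution to the uniform law as $v\to\infty$.
\end{corollary}

\begin{proof}
By Theorem~\ref{main}, the variables $Q_j(B)$ are the arrival times of a Poisson
process $N(t)$ of rate 1. Therefore
\[
M(t)=\sum_{i=1}^\infty\frac{(1-2^{-i})^{N(t)}\exp(2^{-i}t)}{i(i+1)}
\]
is a positive martingale with $M(0)=1$. It increases continuously between
arrivals and jumps only downward, so its supremum is $\sup_j\Lambda_j$.
Each term tends to 0 by the law of large numbers, and the terms with $i\ge I$
have total expectation $1/I$. Martingale convergence and Fatou's lemma then give
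$M(t)\to0$ almost surely. Stopping $M$ when it first equals $a>1$ shows that it
reaches $a$ with probability exactly $1/a$. This proves the first claim.

Under the coupling~(\ref{coupling}), Lemma~\ref{stable} and
Theorem~\ref{main} give
\[
\max_{j\le J_n}\bigl|X_{2j-1}^2(Y_n)-X_{2j-1}^2(B)\bigr|
=O_P\bigl(J_n^{3/2}(\log v)/\sqrt v\bigr)=o_P(1).
\]
So $\max_{j\le J_n}|Q_j(Y_n)-Q_j(B)|\to0$ in probability. This maximum bounds
$|\log P_{J_n}(Y_n)-\log P_{J_n}(B)|$, and $P_{J_n}(B)\to P_\infty(B)$.
\end{proof}

The cutoff $J_n$ serves only to keep the Brownian approximation accurate.
Any smaller cutoff that tends to infinity has the same limit.

\subsection{Imperfectly calibrated responses}
\label{imperfect}

This subsection analyzes power against local alternatives.
Its principal results are Theorems~\ref{power} and~\ref{lower}.

Fix a bounded measurable function $f$ on $[0,1]$, put $F(t)=\int_0^tf$,
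and suppose that
\begin{equation}
\label{local}
\E R_j=S_j+\sqrt v\,\bigl(F(t_j)-F(t_{j-1})\bigr).
\end{equation}
The perturbation is at most $\|f\|S_j(1-S_j)/\sqrt v$. So these are
probabilities for large $v$, and the variances of the responses change by factors
that tend uniformly to 1. The invariance principle gives $Y_n\to B+F$ in
distribution. The largest true calibration error visible with $k$ bins,
computed with $\E R_j$ in place of $R_j$, is $\sigma_n(V_k(F)+o(1))$.

\subsubsection{A given number of bins}

A constant $f$ corresponds, to first order, to a common shift of all the
log-odds. In this case the agreement with Pearson's statistic extends to the
power.

\begin{corollary}
\label{noncentral}
If $F(t)=\theta t$ and $m$ is odd, then $X_m^2(B+F)$ is noncentral chi-square
with $m$ degrees of freedom and noncentrality $\theta^2$.
\end{corollary}

\begin{proof}
The likelihood ratio of the drift is $\exp(\theta B(1)-\theta^2/2)$.
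Since $X_m(-y)=X_m(y)$, it may be replaced by
$e^{-\theta^2/2}\cosh(\theta X_1(B))$ when computing the law of $X_m$.
Likewise, adding $\theta$ to $g_1$ reweights the law of $(\chi_1,\chi_m)$ by
$e^{-\theta^2/2}\cosh(\theta\chi_1)$. Now apply Theorem~\ref{main}.
\end{proof}

\subsubsection{All numbers of bins}

The noise in $V_k$ has size $\sqrt k$, while the signal that we wish to detect
has size about $k^{1/4}$, so the triangle inequality is of no use.
We study instead the maximal ECE at a price $c>0$ per bin,
\[
T(c)=\sup_{m\text{ odd}}\bigl(V_m(B+F)-mc\bigr),\qquad\text{and put}\quad
\tau(c)=\E T(c)-\frac1c+4c.
\]
The variable $T(c)$ is finite, because $V_m/m\to0$. It is a supremum of countably
many jointly normal variables of variance 1. By the Gaussian concentration
inequality~\cite{ledoux}, such a supremum is integrable and satisfies
\begin{equation}
\label{concentration}
\Pr\bigl(T(c)\le\E T(c)-x\bigr)\le e^{-x^2/2}\qquad(x>0).
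\end{equation}

The following lemma shows that miscalibration of any shape raises $\E T(c)$ at
some price $c$.

\begin{lemma}
\label{energy}
We have $\tau(c)\ge0$ for all $c>0$. For every $k\ge1$,
with $c_j=2^{-j}/\sqrt k$,
\[
V_k(F)\le3\tau(c_0)+Kk^{1/4}\sum_{j=0}^\infty2^{-j/2}\sqrt{\tau(c_j)}.
\]
\end{lemma}

\begin{proof}
Replacing $f$ by $\tilde f$ changes $V_k(F)$ and every $\tau(c)$ by at most
$\int|f-\tilde f|$. We may therefore assume that $f$ is smooth and vanishes
near 0.

\emph{Reflection.} Fix $c$, write $Y=B+F$, and let $U(0)$ be independent of $B$
and uniform on $[0,c]$. Reflect the path in $[0,c]$:
\[
U(t)=U(0)+Y(t)+L_0(t)-L_c(t),
\]
where $L_0$ and $L_c$ start at 0, are continuous and nondecreasing, and increase
only when $U=0$ and $U=c$, respectively. Put $L=L_0(1)+L_c(1)$.

The visits of $U$ to the barriers fall into finitely many consecutive groups,
say $N$, which alternate between the two barriers. End a bin at the last visit of
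each group. Over each of the first $N$ bins just one barrier pushes.
The absolute increment of $Y$ is at least the push in the first bin, and equals
the push plus $c$ in each of the next $N-1$. Hence $V_{N+1}(Y)\ge L+(N-1)c$.
One of $N+1$ and $N+2$ is odd, so
\begin{equation}
\label{TL}
T(c)\ge L-3c.
\end{equation}

Let $u(x,t)=\Pr(U(t)\le x)$ and $\rho=\partial_xu$. The forward equation of the
reflected process, integrated in $x$, is
\[
\partial_tu=\tfrac12\partial_x^2u-f(t)\,\partial_xu,\qquad
u(0,t)=0,\quad u(c,t)=1,\quad u(x,0)=x/c,
\]
and its solution is smooth. Integration by parts gives
\[
\frac{d}{dt}\E(U-c/2)^2=1+2f\E(U-c/2)-\frac c2\bigl(\rho(0,t)+\rho(c,t)\bigr).
\]
It\^o's formula gives $d(U-c/2)^2=dt+2(U-c/2)\,dY-c\,(dL_0+dL_c)$.
Comparing the two,
\begin{equation}
\label{EL}
\E L=\frac12\int_0^1\bigl(\rho(0,t)+\rho(c,t)\bigr)\,dt.
\end{equation}

\emph{Two identities.} For any polynomial $h$, the forward equation gives
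\begin{equation}
\label{identity}
\frac d{dt}\int_0^ch(u)\,dx=\frac{h'(1)\rho(c,t)-h'(0)\rho(0,t)}2
-\frac12\int_0^ch''(u)\rho^2\,dx-\bigl(h(1)-h(0)\bigr)f(t).
\end{equation}
Define $\epsilon(t)\ge0$ by
$\epsilon^2=c\int_0^c(\rho-1/c)^2\,dx=c\int_0^c\rho^2\,dx-1$.
By the Cauchy--Schwarz inequality, $\int_0^c|\rho-1/c|\,dx\le\epsilon$.

First take $h(u)=u(1-u)$. The integral of $h(u)$ starts at $c/6$ and never
exceeds $c/4$. So~(\ref{EL}) and~(\ref{identity}) give
$\E L\ge c^{-1}\int_0^1(1+\epsilon^2)\,dt-c/12$. Together with~(\ref{TL}),
this yields
\begin{equation}
\label{surplus}
\int_0^1\epsilon^2\,dt\le c\,\tau(c).
\end{equation}

Next take $h(u)=3u^2-2u^3$, for which the boundary terms vanish.
Integrating~(\ref{identity}) in time gives $F=G+H$, where $H(0)=0$ and
\[
G(t)=\int_0^c\bigl(h(x/c)-h(u)\bigr)\,dx,\qquad
H'(t)=\int_0^c(6u-3)\,\rho\,(\rho-1/c)\,dx.
\]
Here we used $\int_0^c(6u-3)\rho\,dx=0$. Since $|h'|\le3/2$ on $[0,1]$ and
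$|u-x/c|\le\min(\epsilon,1)$,
\begin{equation}
\label{GH}
|G|\le\tfrac32\,c\min(\epsilon,1),\qquad|H'|\le3(\epsilon+\epsilon^2)/c.
\end{equation}

\emph{Summation over scales.} Write $G_j$, $H_j$, and $\epsilon_j$ for these
functions when $c=c_j$. Put $D_j=H_{j+1}-H_j=G_j-G_{j+1}$.
As $G_j\to0$ uniformly, $F=H_0+\sum_jD_j$ uniformly, and
$V_k(F)\le V_k(H_0)+\sum_jV_k(D_j)$. By~(\ref{surplus}) and~(\ref{GH}),
\[
V_k(H_0)\le\int_0^1|H_0'|\,dt\le3k^{1/4}\sqrt{\tau(c_0)}+3\tau(c_0).
\]
Bound $D_j$ through $G$ and $D_j'$ through $H$. Since
$\min(\epsilon,1)(\epsilon+\epsilon^2)\le2\epsilon^2$, this gives
$|D_jD_j'|\le K(\epsilon_j^2+\epsilon_{j+1}^2)$.
For real $a$ and $b$ we have $(a-b)^2\le2\bigl|a|a|-b|b|\bigr|$, so the squared
increments of $D_j$ over any partition sum to at most $4\int_0^1|D_jD_j'|\,dt$.
The Cauchy--Schwarz inequality and~(\ref{surplus}) now give
\[
V_k(D_j)^2\le Kk\,c_j\bigl(\tau(c_j)+\tau(c_{j+1})\bigr).
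\]
As $kc_j=2^{-j}\sqrt k$, taking square roots and summing completes the proof.
\end{proof}

Combining the lemma with the inversion formula~(\ref{inverse}) gives the power of
the combined test.

\begin{theorem}
\label{power}
There is an absolute constant $K_0$ with the following property.
Let $0<\alpha\le1/e$, and put $\lambda(x)=\log(\log(3x)/\alpha)$ for $x\ge1$.
Suppose that, for some $k\ge1$,
\[
V_k(F)\ge K_0\Bigl(\bigl(k\lambda(k)\bigr)^{1/4}+\lambda(k)^{1/2}\Bigr).
\]
Then $\Pr(P_\infty(B+F)<\alpha)\ge1-\alpha$. Moreover, under~(\ref{local}),
$\liminf\Pr(P_{J_n}(Y_n)<\alpha)\ge1-\alpha$ as $v\to\infty$.
\end{theorem}

\begin{proof}
Note that $\lambda\ge1$ and that
\begin{equation}
\label{slow}
\lambda(xy)\le\lambda(x)+\log(1+\log y)\qquad(x,y\ge1).
\end{equation}
Suppose that the event $P_\infty(B+F)\ge\alpha$ has probability greater than
$\alpha$. We first bound $T(c)$ on this event.

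Let $m=2j-1$ and $\eta=2^{-i}$, with $i\ge1$. We have $q(x)\ge x^2/2$, so
$X_m^2\le2Q_j$. Each term of $\Lambda_j$ is at most $1/\alpha$, and
$-\log(1-\eta)\le\eta+\eta^2$. Therefore
\[
X_m^2\le m(1+\eta)+\frac2\eta\log\frac{i(i+1)}\alpha.
\]
Choose the least $i\ge1$ with $\eta\le\sqrt{\lambda(m)/m}$.
Then $i\le1+\log_2m$ and $1/\eta\le2+2\sqrt{m/\lambda(m)}$.
So $X_m^2\le m+K\sqrt{m\lambda(m)}+K\lambda(m)$, and hence
$X_m\le\sqrt m+K\sqrt{\lambda(m)}$ for every odd $m$.

The weight of $X_j$ in~(\ref{inverse}) is $(m-1)\int_{j-1}^{j+1}x^{-2}\,dx$,
and $\sqrt j\le\sqrt x+1$ on this range of integration.
Using~(\ref{slow}), and $V_1=X_1$, we obtain
\[
V_m\le2\sqrt m+K\sqrt{\lambda(m)}\qquad\text{for every odd }m.
\]
Let $c\le1$ and write $m=x^2/c^2$ with $x>0$. Then $2\sqrt m-mc\le1/c-(x-1)^2$.
By~(\ref{slow}), the term $(x-1)^2$ absorbs the growth of $\lambda(m)$ when
$x>1$, up to a constant. Thus $T(c)\le1/c+K\sqrt{\lambda(c^{-2})}$ on the event.

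Since the event has probability greater than $\alpha$,
inequality~(\ref{concentration}) gives
\[
\tau(c)\le K\sqrt{\lambda(c^{-2})}+\sqrt{2\log(1/\alpha)}+4
\le K\sqrt{\lambda(c^{-2})}\qquad(0<c\le1).
\]
Insert this in Lemma~\ref{energy}, noting that
$\lambda(c_j^{-2})\le\lambda(k)+\log(1+2j)$. The result is
$V_k(F)\le K((k\lambda(k))^{1/4}+\lambda(k)^{1/2})$ for every $k$,
which contradicts the hypothesis if $K_0>K$. This proves the first claim.

For fixed $J$, the functional $P_J$ is continuous, and $P_{J_n}\le P_J$
eventually. So the lower limit in the second claim is at least
$\Pr(P_J(B+F)<\alpha)$. Let $J\to\infty$.
\end{proof}

The next theorem shows that the order in $k$ cannot be improved.
Its argument is the standard one of Ingster and
Spokoiny~\cite{ingster,spokoiny}, included for completeness.
Let $\mathcal F(k,r)$ be the set of $F$ whose derivative is constantly $r$ or
$-r$ on each of $k$ equal subintervals of $[0,1]$.
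Every such $F$ has $V_k(F)=r$.

\begin{theorem}
\label{lower}
Consider any test of $F=0$ at level $\alpha$ that is based on observing $B+F$.
For all $k\ge1$ and $r>0$, its power at some $F\in\mathcal F(k,r)$ is at most
$\alpha+(e^{r^4/(2k)}-1)^{1/2}$. Furthermore, for every $\eta>0$ there are
arbitrarily large $k$ for which its power is at most $\alpha+\eta$ at some
$F\in\mathcal F(k,r)$ with $r\ge(\frac k2\log\log k)^{1/4}$.
\end{theorem}

\begin{proof}
Let $f$ have independent, equiprobable coefficients $\pm r/\sqrt d$ on $d$
orthonormal functions. Under the null hypothesis, the likelihood ratio of this
mixture has mean 1 and second moment $\cosh^d(r^2/d)\le e^{r^4/(2d)}$.
The average power exceeds $\alpha$ by at most the standard deviation of the
likelihood ratio. Taking the normalized indicators of the $k$ subintervals proves
the first claim.

For the second, take the $d=2^j$ Haar functions of level $j\ge3$, with
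$r^4=2^j\log j$. The alternatives lie in $\mathcal F(k,r)$ with $k=2^{j+1}$,
and $r^4\ge\frac k2\log\log k$. The likelihood ratio has second moment at most
$\sqrt j$, and the ratios for different levels are independent under the null
hypothesis. Their average over $J<j\le2J$ thus has variance at most $\sqrt{2/J}$,
which is less than $\eta^2$ for large $J$.
\end{proof}

\subsection{Consequences}
\label{consequences}

This subsection translates the theorems into three procedures, each valid in the
limit of large samples.

First, suppose that an analyst is allowed $m\ge2$ bins and may place them in any
way after seeing the responses. The probability that the series~(\ref{law})
exceeds the reported $\mathrm{ECE}/\sigma_n$ is a valid P-value.
It is exact for the analyst who maximizes, so its critical values cannot be
lowered. Since $\E\chi_j\sim\sqrt j$, the mean of the series is asymptotic to
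$2\sqrt m$ for large $m$. With $m$ fixed bins of equal variance, the limiting
mean is $\sqrt{2m/\pi}$. Free placement of many bins thus raises the noise floor
by the factor $\sqrt{2\pi}$.

Second, $X_m^2$ may be referred to the ordinary chi-square table with $m$ degrees
of freedom. Theorem~\ref{finite} bounds the error. With a priority queue, the
merging in Lemma~\ref{greedy} computes $V_m$ and $X_m$ for all $m\le n$ in
$O(n\log n)$ operations, the cost of sorting the scores.

Third, an analyst who does not wish to choose $m$ may report $P_{J_n}$
from~(\ref{mixture}). The range of $F$ is at most $V_3(F)$, so this test detects
a cumulative error of a constant multiple of $\sigma_n$, as the ECCEs do.
It also detects a $k$-bin error of order $(k\log\log k)^{1/4}\sigma_n$ for every
$k\ge3$, wherever the bins lie and however narrow they are.
By Theorem~\ref{lower}, even a test that is told the bins needs order
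$k^{1/4}\sigma_n$ in the worst case.

\section{Results and discussion}
\label{results}

This section illustrates the theory with examples that can be checked by hand,
then states what the theory does not cover.

\subsection{Examples}

Consider a path with successive increments $5$, $-1$, $4$, $-2$.
For odd $m$ its legs are $(5,1,4,2)$, so $V_5=12$. One merger gives $(8,2)$,
so $V_3=10$ and $V_1=6$. Definition~(\ref{X}) gives $X_3=8$, which is the total
excess $4+0+3+1$ over the shortest leg.

For a check against a classical law, recall that $V_3(B^\circ)$ is twice the
range of the Brownian bridge. Corollary~\ref{bridge} therefore represents
Kuiper's limiting distribution as
\[
\max B^\circ-\min B^\circ\overset d=\sum_{i=1}^\infty\frac{\chi_{2i}}{2i(i+1)}.
\]
The $i$th term has expectation $\sqrt2\,(a_i-a_{i+1})$, where
$a_i=\Gamma(i+\frac12)/\Gamma(i+1)$. The sum of the expectations is
$\sqrt2\,a_1=\sqrt{\pi/2}$, the known mean of Kuiper's law.
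The same corollary gives the limiting null law of the tests of fit
in~\cite{komaba} for every even number of boundaries.

Two alternatives separate the combined test from its predecessors.
Let $f$ alternate between $r$ and $-r$ on $k$ equal intervals.
The drift then changes either normalized ECCE by at most $r/k$, so the ECCEs have
no asymptotic power beyond their level when $r=o(k)$. The combined test needs only
$r$ of order $(k\log\log k)^{1/4}$. For fixed bins, let $F$ rise and then return
to zero within a single bin, and vanish elsewhere. Every statistic of the bin
totals has exactly its null law in the limit, no matter how high $F$ rises.
The combined test detects the bump once its height exceeds a constant depending
only on $\alpha$, by Theorem~\ref{power} with $k=2$.

\subsection{Limitations}

The laws are exact for Brownian motion and asymptotic for independent Bernoulli
responses. They concern absolute discrepancies with bins weighted by their
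numbers of observations; they say nothing about maximizing squared discrepancies
or weighting by width. Theorem~\ref{main} does not describe the dependence between
odd and even $m$, and Corollaries~\ref{bridge} and~\ref{noncentral} cover only odd
$m$. The results on power concern the local alternatives~(\ref{local}) and their
Gaussian limit. The constants $K$ and $K_0$ have not been optimized, and this
paper reports no numerical experiments.

\section{Conclusion}
\label{conclusion}

The objection that bins can be tuned to the data has a quantitative answer.
In the limit of large samples, the largest ECE that tuning can produce under
perfect calibration is an explicit weighted average of nested chi variables.
A linear correction returns it to the law that Pearson's theory gives for bins
fixed in advance. The corrected statistics at successive resolutions have
independent increments in their squares, and so combine into one asymptotically
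exact P-value. Against local alternatives, that P-value matches the sensitivity
of the cumulative metrics up to a constant, and attains the best possible order
of sensitivity at finer resolutions, where the cumulative metrics do not.

\begin{thebibliography}{99}

\bibitem{aldous}
D.~Aldous, The continuum random tree.~I,
\emph{Ann. Probab.}, 19 (1991), pp.~1--28.

\bibitem{source}
I.~Arrieta-Ibarra, P.~Gujral, J.~Tannen, M.~Tygert, and C.~Xu,
Metrics of calibration for probabilistic predictions,
\emph{J. Mach. Learn. Res.}, 23(351) (2022), pp.~1--54.

\bibitem{chatterjee}
A.~Chatterjee and R.~F. Barber,
A ranking approach for measuring calibration, arXiv:2609.13100, 2026.

\bibitem{csuros}
M.~Cs\H{u}r\"os, Maximum-scoring segment sets,
\emph{IEEE/ACM Trans. Comput. Biol. Bioinform.}, 1 (2004), pp.~139--150.

\bibitem{dkn}
I.~Diakonikolas, D.~M. Kane, and V.~Nikishkin,
Testing identity of structured distributions,
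in \emph{Proc. ACM-SIAM Symposium on Discrete Algorithms}, 2015.

\bibitem{heller}
R.~Heller, Y.~Heller, S.~Kaufman, B.~Brill, and M.~Gorfine,
Consistent distribution-free $K$-sample and independence tests for univariate
random variables, \emph{J. Mach. Learn. Res.}, 17 (2016).

\bibitem{ingster}
Yu.~I. Ingster and I.~A. Suslina,
\emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models},
Springer, 2003.

\bibitem{kolmogorov}
A.~N. Kolmogorov, Sulla determinazione empirica di una legge di distribuzione,
\emph{Giorn. Ist. Ital. Attuari}, 4 (1933), pp.~83--91.

\bibitem{komaba}
A.~Komaba, H.~Johno, and K.~Nakamoto,
Extension of the one-sample Kolmogorov-Smirnov test, arXiv:2408.10612, 2024.

\bibitem{kuiper}
N.~H. Kuiper, Tests concerning random points on a circle,
\emph{Nederl. Akad. Wetensch. Proc. Ser.~A}, 63 (1960), pp.~38--47.

\bibitem{ledoussal}
P.~Le~Doussal, C.~Monthus, and D.~S. Fisher,
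Random walkers in one-dimensional random environments: exact renormalization
group analysis, \emph{Phys. Rev.~E}, 59 (1999), pp.~4795--4840.

\bibitem{ledoux}
M.~Ledoux, \emph{The Concentration of Measure Phenomenon},
American Mathematical Society, 2001.

\bibitem{lee}
D.~Lee, X.~Huang, H.~Hassani, and E.~Dobriban,
T-Cal: an optimal test for the calibration of predictive models,
\emph{J. Mach. Learn. Res.}, 24 (2023).

\bibitem{lochowski}
R.~M. {\L}ochowski and P.~Mi{\l}o\'s,
On truncated variation, upward truncated variation and downward truncated
variation for diffusions,
\emph{Stochastic Process. Appl.}, 123 (2013), pp.~446--474.

\bibitem{miller}
R.~Miller and D.~Siegmund, Maximally selected chi square statistics,
\emph{Biometrics}, 38 (1982), pp.~1011--1016.

\bibitem{neveu}
J.~Neveu and J.~Pitman,
Renewal property of the extrema and tree property of the excursion of a
one-dimensional Brownian motion,
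in \emph{S\'eminaire de Probabilit\'es XXIII}, Springer, 1989, pp.~239--247.

\bibitem{pitman}
J.~W. Pitman,
One-dimensional Brownian motion and the three-dimensional Bessel process,
\emph{Adv. Appl. Probab.}, 7 (1975), pp.~511--526.

\bibitem{robbins}
H.~Robbins, Statistical methods related to the law of the iterated logarithm,
\emph{Ann. Math. Statist.}, 41 (1970), pp.~1397--1409.

\bibitem{rossellini}
R.~Rossellini, J.~A. Soloff, R.~F. Barber, Z.~Ren, and R.~Willett,
Can a calibration metric be both testable and actionable?,
arXiv:2502.19851, 2025.

\bibitem{sakhanenko}
A.~I. Sakhanenko,
Rate of convergence in the invariance principle for variables with exponential
moments that are not identically distributed (in Russian),
\emph{Trudy Inst. Mat. (Novosibirsk)}, 3 (1984), pp.~4--49.

\bibitem{spokoiny}
V.~G. Spokoiny, Adaptive hypothesis testing using wavelets,
\emph{Ann. Statist.}, 24 (1996), pp.~2477--2498.

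\bibitem{tygert}
M.~Tygert,
Calibration of P-values for calibration and for deviation of a subpopulation
from the full population, arXiv:2202.00100, 2022.

\end{thebibliography}

\end{document}
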